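# Transformed intermediates and the Hessian inertia of monotone expression trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider functions given by an expression tree in which every argument occurs once and every operation is univariate or bivariate, of class $C^3$, with nonvanishing first partial derivatives. Suppose that, throughout a box, at most $k$ eigenvalues of the Hessian lie below some $\delta>0$. We construct univariate transformations of the intermediates after which the Hessians of all operations together have at most $k$ negative eigenvalues at every point. We then relax the epigraph, to within $\varepsilon$, by a union of $B^{O(k)}\varepsilon^{-k/2}$ convex sets, where $B$ bounds the size of the tree, its condition number and $1/\delta$. The exponent $k/2$ is optimal if the Hessian has $k$ negative eigenvalues somewhere. Without the tree structure, exponentially many sets can be necessary even for $k=1$.

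**Keywords** Factorable programming · G-convex functions · Least convexifying transformations · Inertia · Global optimization

**Mathematics Subject Classification** 90C26 · 90C30 · 26B25

## 1 Introduction

Global solvers relax a nonconvex function by splitting it into elementary operations, assigning a variable to each intermediate result, and convexifying the operations one at a time [14,19]. The splitting itself can create much of the nonconvexity that must then be relaxed. For example, the Hessian of $-x_1\cdots x_n$ has a single negative eigenvalue on the positive orthant, whereas its decomposition contains $n-1$ indefinite products. Khajavirad, Michalek and Sahinidis [11] proposed to strengthen factorable relaxations by applying univariate transformations to intermediates. They treated signomials, products, ratios and log-concave functions, and their relaxations were later implemented in BARON [16]. Their method applies to subexpressions that one transformation makes convex or concave, and the transformations were derived class by class.

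In this paper, we study how much nonconvexity transformations can remove from an arbitrary *monotone expression*. By this we mean a tree of univariate and bivariate $C^3$ operations with nonvanishing first partial derivatives, in which each argument occurs once. Suppose that at most $k$ eigenvalues of the Hessian are below $\delta>0$ at each point of a box. We show that, after suitable transformations, all operations together have at most $k$ negative eigenvalues at each point. When the Hessian is nonsingular, transformations therefore remove every negative eigenvalue that the decomposition has introduced.

We deduce that such a function can be minimized over any compact convex subset of the box, to within $\varepsilon$, by solving $B^{O(k)}\varepsilon^{-k/2}$ convex programs. Here $B$ bounds the size of the tree, $1/\delta$, and a condition number defined in Sect. 2. The arguments may be replaced by convex or concave functions, according to the direction of monotonicity, of any number of shared variables.

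Least convexifying transformations go back to Fenchel [6] and Debreu [4]. Debreu and Koopmans [5] and Crouzeix and Lindberg [3] determined how convexity of some terms of a separable sum can compensate for nonconvexity of another. Griewank and Toint [9] studied the shifting of quadratic terms between the elements of a partially separable function. Our construction also shifts curvature, but the shift depends on the value of an intermediate and must preserve inertia rather than semidefiniteness. Composition rules give sufficient conditions for the convexity of an expression [7,8], while deciding convexity over a box is NP-hard for cubic polynomials and for signomials [2,22]. Other ways to strengthen factorable relaxations include transformations of the original variables [13] and composite relaxations [10,23].

The closest complexity result is due to Vavasis [21], who approximated quadratic programs with $k$ negative eigenvalues by a number of convex programs of order $\varepsilon^{-k/2}$. Exact solution is NP-hard already for $k=1$ [17]. Approximation schemes are also known for classes of functions of a fixed number of linear forms [15], and there are bounds in terms of the rank of a fixed quadratic majorant [18]. In these results the nonconvexity is confined to a fixed set of directions. In our setting, the negative eigenspace may rotate, and the operation responsible for it may change from point to point.

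The paper is organized as follows. In Sect. 2, we define monotone expressions and settle the convex case. In Sect. 3, we extend least convexifying transformations to intermediates that are not convex-transformable and prove the inertia theorem. In Sect. 4, we show that branching on at most $4k$ intermediates isolates the remaining nonconvexity, and we construct the relaxations. In Sect. 5, we examine the sharpness of the bounds.

## 2 Monotone expressions and their transformations

For a symmetric matrix or quadratic form $A$, let $\iota(A)$ denote the number of negative eigenvalues. Equivalently, $\iota(A)$ is the least codimension of a subspace on which $A\ge0$. Thus $\iota$ is subadditive, additive over direct sums, and lower semicontinuous. It does not increase under a linear substitution or the addition of a positive semidefinite form, and it drops by at most one under restriction to a hyperplane.

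Consider a rooted tree with $N$ vertices, root $r$ and leaves $1,\dots,n$. Let $V\ni r$ be the set of vertices that are not leaves, and let $V'=V\setminus\{r\}$. Each $v\in V$ has one or two children. For a vector $t$ indexed by vertices, $t_{[v]}$ denotes the subvector indexed by the children of $v$.

**Definition 1** A *monotone expression* assigns a compact interval $I_i$ of positive length to each leaf $i$ and an operation $\psi_v$ to each $v\in V$. The operation is of class $C^3$ near the box $Y_v=\prod_c I_c$, where $c$ runs over the children of $v$. Its first partial derivatives do not vanish on $Y_v$, and $I_v=\psi_v(Y_v)$. For $x\in X=I_1\times\dots\times I_n$, the intermediates $t(x)$ are given by $t_i=x_i$ and $t_v=\psi_v(t_{[v]})$. The expression represents the function $\phi(x)=t_r(x)$.

Admissible operations include sums, differences and exponentials, as well as products, ratios, nonzero powers and logarithms of positive quantities. In particular, the outer functions of the classes in [11] are monotone expressions when the factors are positive, and so are sums of such functions with separate arguments.

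Different children have disjoint sets of leaves below them, so every point of $Y_v$ equals $t_{[v]}(x)$ for some $x\in X$. For any $t\in\prod_u I_u$, define the *adjoints* by $\lambda_r=1$ and $\lambda_c=\lambda_v\,\partial_c\psi_v(t_{[v]})$ for each child $c$ of $v$. Their signs are constant. Replacing $t_u$ by $-t_u$ whenever $\lambda_u<0$, we assume from now on that all first partial derivatives are positive.

A *condition number* of the expression is a number $\Gamma\ge1$ such that:

(i) every $I_u$ has length at most $\Gamma$;

(ii) the partial derivatives of $\psi_v$ of orders one to three are at most $\Gamma$ in absolute value on $Y_v$;

(iii) $\Gamma^{-1}\le\lambda_u\le\Gamma$ at $t(x)$, for all $x\in X$ and all vertices $u$.

Such a number exists by compactness. By (iii), $\partial_c\psi_v\ge\Gamma^{-2}$ on $Y_v$. For $\delta\ge0$, let
$$k_\delta=\max_{x\in X}\ \iota\big(\nabla^2\phi(x)-\delta I\big).$$
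If $\nabla^2\phi$ is nonsingular on $X$, then its inertia is constant and $k_\delta=k_0$ for all small $\delta>0$.

**Definition 2** A *system of transformations* consists of functions $G_u:I_u\to\mathbb R$ with positive Lipschitz derivatives, where $G_u$ is the identity at the root and at the leaves. In the variables $s_u=G_u(t_u)$, the same function $\phi$ is represented by the *transformed operations*
$$\hat\psi_v(s_{[v]})=G_v\big(\psi_v(y)\big),\qquad y_c=G_c^{-1}(s_c).$$

Given numbers $\rho_u$, define
$$Q_v(y;\rho_v,\rho_{[v]})=\nabla^2\psi_v(y)+\rho_v\nabla\psi_v(y)\nabla\psi_v(y)^T-\operatorname{diag}\big(\rho_c\,\partial_c\psi_v(y)\big).\tag{1}$$
Wherever the ratios $\rho_u=G_u''/G_u'$ exist, differentiation gives
$$\nabla^2\hat\psi_v=G_v'\,D^{-1}Q_vD^{-1},\qquad D=\operatorname{diag}(G_c').\tag{2}$$
Hence $\nabla^2\hat\psi_v$ and $Q_v$ have the same inertia. Since $\nabla\psi_v\ne0$, formula (2) holds almost everywhere. We will use the standard fact that a function with Lipschitz gradient on a box is convex if its Hessian is positive semidefinite almost everywhere.

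For $t\in\prod_uI_u$ and $z=(z_u)_{u\ne r}$, put
$$a_v(z)=\nabla\psi_v(t_{[v]})^Tz_{[v]},\qquad H_t(z)=\sum_{v\in V}\lambda_v\,z_{[v]}^T\nabla^2\psi_v(t_{[v]})\,z_{[v]}.$$
If $\rho$ vanishes at the root and the leaves, then the relation $\lambda_c=\lambda_v\partial_c\psi_v$ yields
$$\sum_{v\in V}\lambda_v\,z_{[v]}^TQ_vz_{[v]}=H_t(z)+\sum_{v\in V'}\lambda_v\rho_v\big(a_v(z)^2-z_v^2\big).\tag{3}$$
If $t=t(x)$ and $z_u=\nabla t_u(x)^T\xi$, then $a_v(z)=z_v$ for $v\in V'$, and the chain rule gives
$$H_t(z)=\xi^T\nabla^2\phi(x)\,\xi.\tag{4}$$
These identities limit what transformations can achieve.

**Proposition 1** *For every $x\in X$ and all numbers $\rho_u$ that vanish at the root and the leaves,*
$$\iota\big(\nabla^2\phi(x)\big)\le\sum_{v\in V}\iota\big(Q_v(t_{[v]}(x);\rho_v,\rho_{[v]})\big).\tag{5}$$

*Proof* Substitute $z_u=\nabla t_u(x)^T\xi$ in (3), and use (4) and the subadditivity of $\iota$. □

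**Example 1** Let $\phi=-\prod_ix_i^{p_i}$ on a box in the positive orthant, with $p_i>0$. Write $P_j=p_1+\dots+p_j$ and suppose $P_n>1$. Decompose $\phi$ into powers, $n-1$ products and a final change of sign. The left side of (5) is one, and without transformations the right side is at least $n-1$.

Now raise the $i$th factor to the power $1/p_i$ and the $j$th partial product to the power $1/P_j$. The products become weighted geometric means. After the sign normalization, only the last operation, $s\mapsto-s^{P_n}$, is nonconvex. Thus the transformation of [11, Proposition 11] gives equality in (5).

We first show that equality can always be attained for convex functions.

**Proposition 2** *A monotone expression represents a convex function if and only if some system of transformations makes all its operations convex.*

*Proof* Sufficiency follows by composing increasing convex functions. Conversely, let $\phi$ be convex. For $u\ne r$, we use Fenchel's formula for the least convexifying transformation of $t_u$:
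$$\rho_u(\tau)=\sup\left\{-\frac{\xi^T\nabla^2t_u(x)\xi}{(\nabla t_u(x)^T\xi)^2}:\ x\in X,\ t_u(x)=\tau,\ \nabla t_u(x)^T\xi\ne0\right\}.\tag{6}$$
This function vanishes if $u$ is a leaf. It is bounded below, as one sees by taking a coordinate vector for $\xi$. If the leaves outside the subtree of $u$ are fixed, then $\phi=\Psi(t_u)$ with $\Psi'>0$, and convexity gives $\rho_u\le\Psi''/\Psi'$. Each set $\{\rho_u>b\}$ is the image under $t_u$ of a relatively open subset of $X$, so it is $\sigma$-compact. Thus $\rho_u$ is bounded and measurable, and $G_u'=\exp\int\rho_u$ defines a system of transformations, with $\rho_r=0$.

For every $v\in V$, we have $\nabla^2t_v+\rho_v(t_v)\nabla t_v\nabla t_v^T\succeq0$, by (6) if $v\neq r$ and by convexity if $v=r$. Fix $y\in Y_v$, a vector $z_{[v]}$ and $\gamma>0$. Because the children have disjoint sets of leaves, (6) provides $x$ and $\xi$ such that, for each child $c$,
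$$t_c(x)=y_c,\qquad\nabla t_c(x)^T\xi=z_c,\qquad\xi^T\nabla^2t_c(x)\xi\le(\gamma-\rho_c(y_c))z_c^2.$$
The chain rule now gives
$$0\le\xi^T\big(\nabla^2t_v+\rho_v\nabla t_v\nabla t_v^T\big)\xi\le z_{[v]}^TQ_vz_{[v]}+\gamma\sum_c\partial_c\psi_v(y)z_c^2.$$
Letting $\gamma\to0$ shows that $Q_v\succeq0$. By (2), $\hat\psi_v$ is convex. □

## 3 Least convexifying transformations for nonconvex expressions

If $\phi$ is nonconvex, the supremum in (6) may be infinite. In this section, we replace it by the least value of $\rho$, within a fixed range, that removes as many negative eigenvalues as any value in that range.

### 3.1 Splitting a quadratic form

The following lemma describes the choice at one value of one intermediate. The two families correspond to the possible situations inside and outside its subtree. The choice depends on the inside alone.

**Lemma 1** *Let $\mathcal A$ and $\mathcal A'$ be finite nonempty families of pairs, each pair consisting of a quadratic form and a linear form. Suppose that the two families involve disjoint sets of variables. Let $M>0$, and assume that*
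$$\iota\Big(A+A'+\tfrac M2(a-a')^2\Big)\le k\qquad\text{for all }(A,a)\in\mathcal A,\ (A',a')\in\mathcal A'.\tag{7}$$
*Define $\alpha(\rho)=\max_{\mathcal A}\iota(A+\rho a^2)$ and $\beta(\rho)=\max_{\mathcal A'}\iota(A'-\rho a'^2)$, and let*
$$\rho^*=\min\{\rho\in[-M,M]:\alpha(\rho)=\alpha(M)\}.$$
*Then $\alpha(\rho^*)+\beta(\rho^*)\le k$.*

*Proof* The minimum exists because $\alpha$ is nonincreasing and lower semicontinuous. Since $\frac M2(a-a')^2\le Ma^2+Ma'^2$, condition (7) gives $\alpha(M)+\beta(-M)\le k$. This proves the claim if $\rho^*=-M$.

Otherwise, lower semicontinuity provides $\rho\in[-M,\rho^*)$ with $\beta(\rho)\ge\beta(\rho^*)$. By the definition of $\rho^*$, we have $\alpha(\rho)\ge\alpha(\rho^*)+1$. The direct sum $(A+\rho a^2)+(A'-\rho a'^2)$ agrees with the form in (7) on the subspace $\{a=a'\}$, whose codimension is at most one. Hence $\alpha(\rho)+\beta(\rho)\le k+1$, and the claim follows. □

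### 3.2 Inexact evaluations

We will apply Lemma 1 on a grid of values of the intermediates, so we must control the effect of rounding. Fix $\delta>0$ and put
$$B=\big\lceil\max\{100,N,\Gamma,1/\delta\}\big\rceil,\qquad\eta=B^{-9},\qquad M=B^{22},\qquad h=B^{-60}.\tag{8}$$
The exponents are chosen for ease of verification.

**Lemma 2** *Let $t\in\prod_uI_u$, let $x$ be its subvector of leaves, and let $0\le e\le B^{-8}$. If $\psi_v(t_{[v]})-t_v\le e$ for all $v\in V$, then $t_u(x)-t_u\le B^4e$ for all $u$. The same holds with both differences reversed.*

*Proof* Write $t^*=t(x)$ and $d_u=\max\{0,t_u^*-t_u\}$, and evaluate the adjoints at $t^*$. Let $N_u$ be the size of the subtree of $u$. We prove by induction that
$$\lambda_ud_u\le N_u(1+1/N)^{N_u}\,\Gamma e.$$
This implies $d_u\le3N\Gamma^2e\le B^4e$. At a leaf, $d_u=0$. For $v\in V$, monotonicity gives
$$d_v\le e+\psi_v(t^*_{[v]})-\psi_v(t^*_{[v]}-d_{[v]}).$$
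On the segment between these two arguments, each first partial derivative has relative change at most $2\Gamma^3\cdot3N\Gamma^2e\le1/N$. Therefore $\lambda_vd_v\le\Gamma e+(1+1/N)\sum_c\lambda_cd_c$, which completes the induction. The reversed statement is symmetric. □

**Lemma 3** *Let $t\in\prod_uI_u$ satisfy $|\psi_v(t_{[v]})-t_v|\le B^{-44}$ for all $v\in V$. Then $\iota(F_t)\le k_\delta$, where*
$$F_t(z)=H_t(z)-\eta\sum_{v\in V}\lambda_v|z_{[v]}|^2+\frac M2\sum_{v\in V'}\lambda_v\big(a_v(z)-z_v\big)^2.$$

*Proof* First suppose that $t=t(x)$. Use the coordinates $\xi=(z_1,\dots,z_n)$ and $w_v=z_v-a_v(z)$, $v\in V'$. The quantity $\lambda_cz_c$ is the sum of the terms $\lambda_i\xi_i$ and $\lambda_vw_v$ over the subtree of $c$. Hence the map $(\xi,w)\mapsto z$ has norm at most $N\Gamma^2\le B^3$.

The block diagonal form $H_t$ has norm at most $2\Gamma^2\le B^3$ in $z$, and therefore at most $B^9$ in $(\xi,w)$. For $w=0$ it is given by (4). Restrict $\xi$ to the span of the eigenvectors of $\nabla^2\phi(x)$ with eigenvalues at least $\delta$. On the resulting subspace, which has codimension at most $k_\delta$,
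$$\begin{aligned}F_t(z)&\ge B^{-1}|\xi|^2-2B^9|\xi||w|-B^9|w|^2-B^{-2}\big(|\xi|^2+|w|^2\big)+\tfrac12B^{21}|w|^2\\&\ge\tfrac1{2B}\big(|\xi|^2+|w|^2\big)\ \ge\ B^{-8}|z|^2.\end{aligned}\tag{9}$$
Here we used $2B^9|\xi||w|\le B^{-2}|\xi|^2+B^{20}|w|^2$.

For general $t$ with leaf subvector $x$, Lemma 2 gives $\|t-t(x)\|_\infty\le d:=B^{-40}$. In passing from $t(x)$ to $t$, the partial derivatives of orders one and two change by at most $2\Gamma d$. Each adjoint is a product of at most $N$ factors with relative change at most $2\Gamma^3d$, so it changes by at most $4N\Gamma^4d$. All these quantities are thus bounded by $2B$ and change by at most $B^6d$.

Each entry of the matrix of $F_t$ is a sum of at most four terms. Each term is a product of at most three such quantities and a constant of absolute value at most $M$. Consequently,
$$\|F_t-F_{t(x)}\|\le N\cdot48MB^8d\le B^{-8}.$$
By (9), $F_t\ge0$ on a subspace of codimension at most $k_\delta$. □

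### 3.3 A recursion for the transformations

Divide each $I_u$ into $R=B^{61}$ closed intervals of equal length, called *cells*. Their length is at most $h$. The *scope* of $v\in V$ consists of $v$ and its children. A *state* $\sigma$ of $v$ assigns a cell $C_u$ to each $u$ in its scope, in such a way that
$$\psi_v\Big(\prod_cC_c\Big)\cap C_v\ne\emptyset.$$
Let $y_\sigma$ be the center of $\prod_cC_c$. A *pattern* assigns a cell to every vertex so that each $v\in V$ receives a state. Any choice of cells $C_u\ni t_u(x)$ is a pattern.

We define numbers $\rho_u(C)$ and $m_u(C)$ from the leaves upward. Both are zero at the leaves. For $v\in V$ and a cell $C$ of $I_v$, let
$$\alpha_v(C,\rho)=\max_{\sigma:\,C_v=C}\Big\{\sum_cm_c(C_c)+\iota\Big(Q_v\big(y_\sigma;\rho,(\rho_c(C_c))_c\big)-\eta I\Big)\Big\}.$$
Such states exist because $I_v=\psi_v(Y_v)$. Set $\rho_r(C)=0$, and for $v\in V'$ set
$$\rho_v(C)=\min\{\rho\in[-M,M]:\alpha_v(C,\rho)=\alpha_v(C,M)\}.\tag{10}$$
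In both cases, let $m_v(C)=\alpha_v(C,\rho_v(C))$. Finally, let $\hat k=\max_Cm_r(C)$.

Let $G_u$ be an increasing $C^1$ function with $G_u''/G_u'=\rho_u(C)$ inside each cell $C$, taken to be the identity at the root and the leaves. It is affine or exponential on each cell.

For a state $\sigma$ of $v$, write $Q^\sigma(y)$ for the matrix (1) with the numbers $\rho_u(C_u)$. Define the *weight* of the state by
$$\omega(\sigma)=\iota\big(Q^\sigma(y_\sigma)-\eta I\big).$$
By induction, $m_v(C)$ is the largest total weight of a pattern on the subtree of $v$ with $C_v=C$. In particular, $\hat k$ is the largest total weight of a pattern. From (1) and (8), for $y\in\prod_cC_c$,
$$\|Q^\sigma(y)\|\le\tfrac12B^{25},\qquad\|Q^\sigma(y)-Q^\sigma(y_\sigma)\|\le B^{25}h<\eta.\tag{11}$$
It follows that
$$\iota\big(Q^\sigma(y)\big)\le\omega(\sigma)\qquad\text{for all }y\in\prod_cC_c.\tag{12}$$

Step counts below refer to real arithmetic, with unit cost for square roots, exponentials, and evaluations of the operations and their first two derivatives.

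**Theorem 1** *Consider a monotone expression, let $\delta>0$, and let $B$ be given by (8). The recursion computes, in $B^{O(1)}$ steps, a system of transformations and an integer $\hat k$ such that, for every $x\in X$,*
$$\iota\big(\nabla^2\phi(x)\big)\ \le\ \sum_{v\in V}\iota\big(\nabla^2\hat\psi_v\big)\ \le\ \hat k\ \le\ k_\delta.\tag{13}$$
*The Hessians are evaluated at the transformed intermediates of $x$. At a boundary between cells, either one-sided value of $G_u''$ may be used in (2), the same one in both operations that involve $u$.*

*In particular, if $\nabla^2\phi$ is nonsingular on $X$ and $\delta$ is small enough, equality holds throughout (13) at every point.*

*Proof* The first inequality is Proposition 1, and the second follows from (12). We prove the third.

For a pattern $\pi$, let $t^\pi$ be the vector of midpoints of its cells. Then $|\psi_v(t^\pi_{[v]})-t_v^\pi|\le\Gamma h+h/2\le B^{-44}$, so Lemma 3 applies to $t^\pi$. For $W\subseteq V'$, obtain $F_\pi^W$ from $F_{t^\pi}$ by the replacements
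$$\tfrac M2\lambda_u(a_u-z_u)^2\ \longrightarrow\ \lambda_u\rho_u(C_u)\big(a_u^2-z_u^2\big),\qquad u\in W.$$
We add the elements of $V'$ to $W$ one at a time, children before parents, and maintain the property
$$\iota(F_\pi^W)\le k_\delta\quad\text{for every pattern }\pi.\tag{14}$$
It holds for $W=\emptyset$ by Lemma 3.

Let $v$ be the next vertex, and fix a cell $C$ of $I_v$. A pattern with $C_v=C$ consists of an inner part, on the proper descendants of $v$, and an outer part, on the other vertices. Any inner part can be combined with any outer part. Split $z=(z',z'')$ in the same way, so that $z_v$ belongs to $z''$. Then
$$\lambda_v^{-1}F_\pi^W(z)=A(z')+A'(z'')+\tfrac M2\big(a_v(z')-z_v\big)^2.$$
The forms $A$ and $a_v$ depend only on the inner part, because the ratios $\lambda_u/\lambda_v$ within the subtree do. The form $A'$ depends only on the outer part. Thus (14) is hypothesis (7) for these two families.

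All proper descendants of $v$ that lie in $V$ belong to $W$. The calculation in (3) therefore shows that $A+\rho a_v^2$ is a direct sum of positive multiples of the forms $Q_u-\eta I$ over the operations of the subtree, with the value $\rho$ at $v$. Its largest index over all inner parts is $\alpha_v(C,\rho)$. Hence (10) is the number $\rho^*$ of Lemma 1, and that lemma gives (14) for $W\cup\{v\}$.

For $W=V'$, identity (3) shows that $\iota(F_\pi^W)$ is the total weight of $\pi$. Hence $\hat k\le k_\delta$.

There are at most $NR^3$ candidate states. By monotonicity, each is tested with two evaluations of $\psi_v$. For each state, the index in the definition of $\alpha_v$ is that of a matrix of order at most two with a rank-one dependence on $\rho$. It has at most one jump, which can be located in $O(1)$ steps. This proves the step count. □

*Remark 1* When $m_v(C)=0$, formula (10) is a discretized version of (6) with a safety margin. When $m_v(C)>0$, it prescribes a transformation even though the intermediate need not be quasiconvex. As a by-product, the recursion distinguishes, in $B^{O(1)}$ steps, the monotone expressions with $\nabla^2\phi\succeq\delta I$ on $X$ from the nonconvex ones.

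## 4 Convexification via transformation and branching

We now turn the pointwise statement of Theorem 1 into relaxations.

**Definition 3** An *$\varepsilon$-cover* of a function $\phi$ on $X$ is a finite family of convex sets $\mathcal D_j\subseteq X\times\mathbb R$ such that
$$\operatorname{epi}\phi\ \subseteq\ \bigcup_j\mathcal D_j\ \subseteq\ \operatorname{epi}(\phi-\varepsilon).$$

Each pattern has at most $\hat k$ operations of positive weight. However, these operations vary with the pattern, and the number of patterns can be exponential in $n$. We first show that it is enough to fix the cells of a few intermediates.

### 4.1 Choice of the branching intermediates

A *branch* is an assignment of cells to a set $S$ of at most $4\hat k$ vertices with two properties:

(a) it extends to a pattern;

(b) in every such extension, each operation whose scope is not contained in $S$ has weight zero.

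**Lemma 4** *Every pattern extends a branch.*

*Proof* Fix a pattern $\pi$. The operations form a tree on $V$, in which adjacent operations share exactly one variable and nonadjacent ones share none. For a connected set $U\subseteq V$, let $\partial U$ be the set of variables shared by an operation in $U$ and an operation outside $U$. Let $\kappa(U)$ be the largest total weight of the operations in $U$, over all patterns that agree with $\pi$ on $\partial U$. Then $\kappa(V)=\hat k$. If $\hat k=0$, take $S=\emptyset$.

Suppose that deleting an edge splits $U$ into $U_1$ and $U_2$. We obtain a pattern by using a maximizer for $U_1$ on the variables of $U_1$, a maximizer for $U_2$ on those of $U_2$, and $\pi$ elsewhere. Hence
$$\kappa(U_1)+\kappa(U_2)\le\kappa(U).$$
Starting from $V$, delete edges as long as a deletion splits a component into two parts that both have $\kappa\ge1$. By the last inequality, this ends with at most $\hat k$ components and at most $\hat k-1$ deleted edges.

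In a final component $U$, each edge has a side with $\kappa=0$. Orient the edge away from such a side. An oriented finite tree has a vertex $v_U$ with no outgoing edge, and every component of $U\setminus\{v_U\}$ then has $\kappa=0$.

Let $S$ consist of the variables shared across the deleted edges and the scopes of all $v_U$. Then $|S|\le4\hat k$, and $S$ contains the boundary of every component of every $U\setminus\{v_U\}$. Hence, in a pattern that agrees with $\pi$ on $S$, only the operations $v_U$ can have positive weight. □

Given a branch, call a cell of $I_u$ *available* if it occurs in some extension of the branch. Let $J_u$ be the union of the available cells.

**Lemma 5** *Each $J_u$ is an interval. Every state that consists of available cells occurs in an extension of the branch.*

*Proof* Removing an operation $v$ separates the variables into parts, one for each variable $u$ in its scope. Given a state of available cells, use on the part containing $u$ an extension in which $C_u$ occurs. This proves the second statement.

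For the first statement, fix $v$ and a variable $u$ in its scope. Let each other variable in the scope range over a family of consecutive cells. The cells of $u$ that complete such a choice to a state are those that meet the projection, onto the coordinate $t_u$, of the correspondingly restricted graph of $\psi_v$.

This projection is an interval, possibly empty. That is clear if $u=v$ or if $\psi_v$ is univariate. Otherwise, let the other child range over $[p,q]$ and let $t_v$ range over $[p',q']$. The projection is
$$\{\tau\in I_u:\psi_v(\tau,p)\le q',\ \psi_v(\tau,q)\ge p'\},$$
which is an interval by monotonicity. Thus the completing cells are consecutive.

Now propagate the feasible cells toward $u$ from the ends of the tree, intersecting with the prescribed cell at each variable of $S$. On a tree, this computes exactly the available cells of $u$. Both propagation and intersection preserve consecutiveness. □

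### 4.2 The relaxations

Fix a branch. Call an operation *active* if it has positive weight in some extension. The state of an active operation is prescribed by the branch, and the weights of the active operations sum to at most $\hat k$. The other operations need no relaxation.

**Lemma 6** *If $v$ is not active, then the following set is convex:*
$$E_v=\big\{(s_{[v]},s_v):\ s_u\in G_u(J_u)\text{ for all }u\text{ in the scope of }v,\ \ \hat\psi_v(s_{[v]})\le s_v\big\}.$$

*Proof* We use the Tietze–Nakajima theorem [20]: a closed connected subset of Euclidean space is convex if each of its points has a neighborhood that meets the set in a convex set.

The set $E_v$ is closed. By monotonicity, each of its points is joined, by a segment in $E_v$, to the corner of the box at which the children are smallest and $s_v$ is largest. So $E_v$ is connected. Local convexity is clear where the inequality is strict.

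Consider a point of equality, with original coordinates $y$ and $\tau=\psi_v(y)\in J_v$. Outside $J_v$, replace $G_v$ by the analytic continuations of its end pieces on $J_v$. This does not change $E_v$. Near the given point and within the box, the modified $\hat\psi_v$ has a Lipschitz gradient. Almost everywhere there, its Hessian is given by (2) with a matrix $Q^\sigma(y')$, where $\sigma$ consists of available cells containing the coordinates of $(y,\tau)$, and $y'\in\prod_cC_c$.

Such a $\sigma$ is a state, and it has weight zero by Lemma 5. By (12), $Q^\sigma(y')\succeq0$. Hence the modified $\hat\psi_v$ is convex near the point, and $E_v$ is locally convex there. □

**Theorem 2** *Let $\phi$ be represented by a monotone expression. Let $\delta>0$, $k=k_\delta$ and $0<\varepsilon\le1$, and let $B$ be given by (8). Then $\phi$ has an $\varepsilon$-cover with at most*
$$B^{270k}\,\varepsilon^{-k/2}$$
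*members. Each member has the form $\{(x,\tau):\exists s\in\mathcal K,\ x=(s_1,\dots,s_n),\ s_r\le\tau\}$, where $\mathcal K\subset\mathbb R^N$ is compact and is defined by one convex set in at most three variables for each operation. The cover can be constructed in $B^{O(k+1)}\varepsilon^{-k/2}$ steps.*

*Proof* Fix a branch. Impose $s_u\in G_u(J_u)$ for all $u$, and impose the convex set $E_v$ for each operation that is not active.

Let $v$ be active, with state $\sigma$ of weight $\omega\in\{1,2\}$. For $u$ in its scope, let $\tilde G_u$ be an affine or exponential function on $\mathbb R$ with $\tilde G_u''/\tilde G_u'=\rho_u(C_u)$ and derivative one at the midpoint of $C_u$. On that cell, $\tilde s_u=\tilde G_u(t_u)$ is an increasing affine function of $s_u$. Let $\tilde\psi_v$ be the operation transformed by these functions.

For $y\in\prod_cC_c$ and $t_v\in C_v$, the numbers $y_c$, $t_v$ and $\psi_v(y)$ lie within $B^2h$ of the midpoints of the respective cells. At that distance, $|\log\tilde G_u'|\le MB^2h=B^{-36}$. By (2) and (11),
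$$\big\|\nabla^2\tilde\psi_v-Q^\sigma(y_\sigma)\big\|\le8B^{-11}+B^{-35}\le\eta.$$
Let $q_1,\dots,q_\omega$ be orthonormal eigenvectors of $Q^\sigma(y_\sigma)$ for its eigenvalues below $\eta$, and let $K=B^{25}$. Then $Q^\sigma(y_\sigma)+K\sum_lq_lq_l^T\succeq\eta I$. Therefore $\nabla^2\tilde\psi_v+K\sum_lq_lq_l^T\succeq0$ on the whole transformed box of the children.

Each linear form $\ell_l=q_l^T\tilde s_{[v]}$ has a range of length at most one. Cover this range by at most $B^{18}\varepsilon^{-1/2}$ intervals of length $\Delta=B^{-17}\sqrt\varepsilon$. For each choice of intervals $[b_l,b_l+\Delta]$, impose
$$b_l\le\ell_l\le b_l+\Delta\quad(l=1,\dots,\omega),\qquad\tilde\psi_v(\tilde s_{[v]})+\frac K2\sum_{l=1}^{\omega}(\ell_l-b_l)(\ell_l-b_l-\Delta)\le\tilde s_v.\tag{15}$$
This is the usual quadratic underestimation [1,21], applied in the transformed variables. The constraints (15) are convex, and the added term lies in $[-K\Delta^2/4,0]$. Each choice of a branch and of intervals for its active operations defines one set $\mathcal K$.

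To verify the first inclusion of Definition 3, let $x\in X$ and choose a pattern containing $t(x)$. By Lemma 4, it extends a branch. The point with coordinates $s_u=G_u(t_u(x))$ satisfies all constraints of that branch for a suitable choice of intervals.

For the second inclusion, let $s\in\mathcal K$ and $t_u=G_u^{-1}(s_u)$. If $v$ is not active, then $\psi_v(t_{[v]})\le t_v$. If $v$ is active, then (15) and $\tilde G_v'\ge1/2$ give
$$\psi_v(t_{[v]})-t_v\le K\Delta^2/2\le B^{-9}\varepsilon.$$
By Lemma 2, $\phi(x)\le s_r+\varepsilon$.

There are at most $(NR+1)^{4\hat k}\le B^{252\hat k}$ assignments of cells to at most $4\hat k$ vertices. Each branch has at most $\hat k$ forms $\ell_l$ in total, so it contributes at most $(B^{18}\varepsilon^{-1/2})^{\hat k}$ sets. Since $\hat k\le k$, the stated bound follows.

To construct the cover, enumerate these assignments and compute their available cells by the propagation in the proof of Lemma 5. Properties (a) and (b) can then be tested by inspecting the states that consist of available cells. This takes $B^{O(1)}$ steps per assignment. □

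The margin $\delta$ can be removed at the cost of a larger exponent.

**Corollary 1** *Let $\phi$ be represented by a monotone expression whose Hessian has at most $k$ negative eigenvalues at every point of $X$. For $0<\varepsilon\le1$, one can construct an $\varepsilon$-cover with $(N\Gamma/\varepsilon)^{O(k)}$ members.*

*Proof* Write $I_i=[\underline x_i,\bar x_i]$ and $\gamma=\varepsilon/(2N\Gamma^3)$, and let
$$\theta_i(x_i)=x_i+\gamma(x_i-\underline x_i)(x_i-\bar x_i).$$
This function maps $I_i$ onto itself and has derivative in $[1/2,3/2]$. Thus $\phi\circ\theta$ is a monotone expression with at most $2N$ vertices and condition number $2\Gamma$. Moreover, $0\le\phi-\phi\circ\theta\le\varepsilon/2$. With $D=\operatorname{diag}(\theta_i')$,
$$\nabla^2(\phi\circ\theta)=D\,\nabla^2\phi(\theta(x))\,D+2\gamma\operatorname{diag}\big(\partial_i\phi(\theta(x))\big).$$
This matrix has at most $k$ eigenvalues below $2\gamma/\Gamma$. Apply Theorem 2 to $\phi\circ\theta$ with $\delta=2\gamma/\Gamma$ and accuracy $\varepsilon/2$. □

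Next, we allow the arguments to share variables.

**Corollary 2** *Let $\phi$, $k$, $B$ and $\varepsilon$ be as in Theorem 2. Let $\mathcal C$ be a nonempty compact convex set of any finite dimension, let $f:\mathcal C\to\mathbb R$ be continuous and convex, and let $g:\mathcal C\to X$ be continuous. Suppose that $g_i$ is convex if $\phi$ is increasing in $x_i$, and concave otherwise. Then a feasible point of*
$$\min\{f(\zeta)+\phi(g(\zeta)):\zeta\in\mathcal C\}$$
*and a lower bound within $\varepsilon$ of its value can be found by solving at most $B^{270k}\varepsilon^{-k/2}$ convex programs. Under the hypothesis of Corollary 1, $(N\Gamma/\varepsilon)^{O(k)}$ convex programs suffice.*

*Proof* After the sign normalization, $\phi$ is increasing and every $g_i$ is convex. For each member $\mathcal D_j$ of the cover, minimize $f(\zeta)+\tau$ subject to $\zeta\in\mathcal C$, $g(\zeta)\le x$ and $(x,\tau)\in\mathcal D_j$. The least optimal value $L$ is a lower bound for the problem. A solution attaining it satisfies
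$$f(\zeta)+\phi(g(\zeta))\le f(\zeta)+\phi(x)\le L+\varepsilon.\qquad\square$$

*Remark 2* In Corollary 2, $k$ is determined by the outer function $\phi$, and it may exceed the number of negative eigenvalues of the composite objective. The bounds are polynomial in $\Gamma$, not in $\log\Gamma$. For long products over wide boxes, $\Gamma$ is exponential in $N$.

## 5 Sharpness of the bounds

The lower bounds in this section use a standard observation (cf. [12]). If two points of the graph lie in one member of an $\varepsilon$-cover, then the function cannot exceed the chord between them by more than $\varepsilon$. We begin with the exponent.

**Proposition 3** *Let $\phi$ be of class $C^2$ on $X$, and suppose that its Hessian has $k$ negative eigenvalues at some point. Then there is $c>0$ such that, for all small $\varepsilon$, every $\varepsilon$-cover has at least $c\,\varepsilon^{-k/2}$ members.*

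*Proof* By continuity, $X$ contains a $k$-dimensional disc on which $\phi$ is strongly concave, with some modulus $\mu>0$. If the graph points above two points $x,x'$ of this disc lie in one member, their midpoint gives $\mu|x-x'|^2/8\le\varepsilon$. Hence the points of a grid of spacing $3\sqrt{\varepsilon/\mu}$ in the disc require distinct members. □

For a fixed smooth function with $k_\delta\le k$, the order $\varepsilon^{-k/2}$ can also be reached by first dividing $X$ into small boxes, at a cost exponential in $n$. The contribution of Theorem 2 is a prefactor that is polynomial for fixed $k$. The Hessian condition alone does not give such a prefactor.

**Proposition 4** *For all large $n$, there is a smooth function $f$ on a cube of side $O(n\log n)$ in $\mathbb R^n$ with the following properties. Its first partial derivatives lie in $[1/2,4]$, and those of orders two and three are bounded by an absolute constant. At every point, at most one eigenvalue of $\nabla^2f$ is below $n^{-4}$. Every $1$-cover of $f$ has at least $2^n$ members.*

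*Proof* Let $\gamma=n^{-4}$ and $L=(6n+1)\log n+4$. On $[-L,L]^n$, define
$$f_0(x)=\log\sum_{j=1}^nn^{6j}\operatorname{sech}x_j+\gamma|x|^2,\qquad f(x)=f_0(x)+2\sum_jx_j.$$
The derivative bounds follow from those of the log-sum-exp function and of $\log\cosh$.

Put $b_j=\operatorname{sech}x_j$ and $p_j=n^{6j}b_j/\sum_in^{6i}b_i$. Since log-sum-exp is convex and $(\log\operatorname{sech})''=-\operatorname{sech}^2$,
$$\nabla^2f\succeq\operatorname{diag}\big(2\gamma-p_jb_j^2\big).$$
If $p_jb_j^2>\gamma$, then $b_j>n^{-2}$, and so $p_i\le n^{-6}/b_j<\gamma$ for all $i<j$. Hence at most one diagonal entry is below $\gamma$.

For large $n$, we have $\gamma nL^2\le1$. At each vertex of the cube, $f_0\le\log2-4+1<-2$. The midpoint of two distinct vertices has a zero coordinate, so $f_0\ge0$ there. The linear term does not affect the distance between the graph and a chord. Thus the $2^n$ vertices require distinct members. □

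Finally, if the margin $\delta$ is dropped, no bound of the form $C(N,\Gamma)\,\varepsilon^{-k/2}$ can hold.

**Proposition 5** *There are absolute constants $\Gamma$ and $c>0$ with the following property. For all small $\varepsilon$, some monotone expression with $N=3$, condition number $\Gamma$ and $k_0\le1$ has no $\varepsilon$-cover with fewer than $c\,\varepsilon^{-2/3}$ members.*

*Proof* Fix a smooth convex function $\chi$ with $\chi(a)=|a|$ for $|a|\ge1$. Let $m(a,b)=(a+b+\chi(a-b))/2$. Then $m$ is convex and nondecreasing, and $0\le m(a,b)-\max\{a,b\}\le1/2$. Define
$$g(x)=m(3\cos x_1,\ \cos x_2-2).$$
If $\cos x_1\ge0$, then $g=3\cos x_1$ for all $x_2$, so $\partial_{22}g=0$. If $\cos x_1\le0$, then $\partial_{11}g\ge0$. Thus $\iota(\nabla^2g)\le1$ everywhere.

On the set $(\pi+2\pi\mathbb Z)^2$, we have $g\le-5/2$. The segment between any two of its points contains a point with a coordinate in $2\pi\mathbb Z$, where $g\ge-1$. Now take the single operation
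$$\phi(x)=\varepsilon\,g(\varepsilon^{-1/3}x)+4(x_1+x_2),\qquad x\in[0,1]^2.$$
Its first partial derivatives lie in $[1,7]$, and those of orders two and three are bounded independently of $\varepsilon$. The points of $\varepsilon^{1/3}(\pi+2\pi\mathbb Z)^2$ in the square require distinct members. □

## 6 Conclusions

For monotone expression trees with nonsingular Hessian, univariate transformations remove all negative eigenvalues that are introduced by factorable decomposition. The required transformations extend the least convexifying transformations used in [11] and are obtained in one pass from the leaves to the root. When at most $k$ eigenvalues lie below a positive margin, these transformations, together with branching on a few intermediates, give relaxations with $O(\varepsilon^{-k/2})$ convex pieces. For fixed $k$, the prefactor is polynomial in the size of the tree, its condition number and the inverse margin. The constants proved here are far too large for direct implementation, and we have not tested adaptive choices of the cells computationally.

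## References

1. Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)
2. Ahmadi, A.A., Hall, G.: On the complexity of detecting convexity over a box. Math. Program. **182**, 429–443 (2020)
3. Crouzeix, J.-P., Lindberg, P.O.: Additively decomposed quasiconvex functions. Math. Program. **35**, 42–57 (1986)
4. Debreu, G.: Least concave utility functions. J. Math. Econ. **3**, 121–129 (1976)
5. Debreu, G., Koopmans, T.C.: Additively decomposed quasiconvex functions. Math. Program. **24**, 1–38 (1982)
6. Fenchel, W.: Convex Cones, Sets, and Functions. Lecture notes, Princeton University (1953)
7. Fourer, R., Maheshwari, C., Neumaier, A., Orban, D., Schichl, H.: Convexity and concavity detection in computational graphs: tree walks for convexity assessment. INFORMS J. Comput. **22**, 26–43 (2010)
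8. Grant, M., Boyd, S., Ye, Y.: Disciplined convex programming. In: Global Optimization: From Theory to Implementation, pp. 155–210. Springer (2006)
9. Griewank, A., Toint, Ph.L.: On the existence of convex decompositions of partially separable functions. Math. Program. **28**, 25–49 (1984)
10. He, T., Tawarmalani, M.: A new framework to relax composite functions in nonlinear programs. Math. Program. **190**, 427–466 (2021)
11. Khajavirad, A., Michalek, J.J., Sahinidis, N.V.: Relaxations of factorable functions with convex-transformable intermediates. Math. Program. **144**, 107–140 (2014)
12. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. **47**, 720–749 (2022)
13. Lundell, A., Westerlund, J., Westerlund, T.: Some transformation techniques with applications in global optimization. J. Glob. Optim. **43**, 391–405 (2009)
14. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. **10**, 147–175 (1976)
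15. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)
16. Nohra, C.J., Sahinidis, N.V.: Global optimization of nonconvex problems with convex-transformable intermediates. J. Glob. Optim. **72**, 255–276 (2018)
17. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
18. Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)
19. Tawarmalani, M., Sahinidis, N.V.: Global optimization of mixed-integer nonlinear programs: a theoretical and computational study. Math. Program. **99**, 563–591 (2004)
20. Valentine, F.A.: Convex Sets. McGraw-Hill, New York (1964)
21. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
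22. Zheng, R., Sakos, I., Varvitsiotis, A.: Recognizing signomial convexity is hard. arXiv:2610.01812 (2026)
23. Zhu, H., He, T., Tawarmalani, M.: Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458 (2026)
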